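# ProvCast: How Far Ahead Provenance Can Assign Credit under Top-$K$ Retrieval with Bounded Hubness

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory retrieved today shapes the memories written next, so the worth of a retrieval policy may show only many generations later. We determine how far ahead an agent can evaluate such effects within its own life, with no resets and an arbitrary frozen LLM. We work in the Exogenous-Context MDP of Liao et al. (2026), with i.i.d. tasks, memories keyed by their tasks, and a fixed retrieval budget $K\ge2$. The policies evaluated are stationary rules that select among the $K$ most similar memories. We assume bounded hubness, meaning that no key is a near neighbor of a disproportionate share of tasks.

Start from $n$ memories and take the horizon $T=n(\ln n)^a$. If $0\le a<1/(K-1)$, our method **ProvCast** uses $o(n)$ steps, reweighted along their ancestry, to forecast the learning curves of $e^{\sqrt n}$ policies to within $o(T)$. This gives policy regret $o(T)$. If $a>1/(K-1)$, there are high-dimensional instances in which $n$ steps cannot forecast even one policy, and others in which polynomially many policies force regret $(1-o(1))T$. From an empty store, the minimax regret against any fixed number $N\ge2$ of policies is $T/(\ln T)^{1/(K-1)+o(1)}$. Without a bound on hubness it is linear.

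## 1 Introduction

An agent with a frozen large language model (LLM) can improve by storing experience and retrieving it for later tasks. MemRL (Zhang et al., 2026) learns which memories to retrieve from immediate rewards. MemQ (Liao et al., 2026) observes that retrieval also determines which memories get written. It records these dependencies in a provenance DAG and passes feedback to ancestors.

The aim of such credit assignment is to choose retrievals now for the sake of rewards that come later. It has not been known whether this can be done. The convergence theorem for MemQ holds the DAG fixed, so it does not compare the different stores that different policies would build. Standard reinforcement learning guarantees do not apply either. The store never returns to an earlier state, and the text of a memory may never recur. A policy can look useless for half of the agent's life and then prove the best, when it is too late to grow its store.

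We show that delayed effects can be measured before they would occur, and we find the exponent that limits how early. The reason is a balance between two quantities. Traced back through a period in which the store grew by a factor $L$, a retrieval has at most about $L^{K-1}$ ancestors. A log of $n$ steps contains, by chance, atypical ancestries with up to about $\ln n$ members. While $L^{K-1}$ is well below $\ln n$, a short log therefore contains enough samples of any policy's future, and provenance tells us how to weight them. Beyond that point the log may contain none.

Our contributions hold for i.i.d. tasks, task-keyed memories, a fixed budget $K\ge2$, and stationary policies that select among the $K$ nearest memories.

1. Under a hubness bound, **ProvCast** forecasts exponentially many policies up to horizon $n(\ln n)^{1/(K-1)-o(1)}$ from one pilot of $o(n)$ steps (Theorem 1). It needs no mixing, smoothness, or additivity of retrieved memories.
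2. Under the same kind of bound, these forecasts give sublinear policy regret in a single life (Theorem 2). The comparator builds its own store, so every effect on later memories is counted.
3. The exponent $1/(K-1)$ is optimal in the worst case, both for forecasting and for regret (Theorem 3). The hubness bound cannot be dropped (Proposition 4).

## 2 Related Works

### 2.1 Self-Evolving Memory Agents

MemQ is the closest work and supplies our model. We key memories by their tasks and select within a similarity-based pool, as MemRL does. CoEvo-Mem (Ye et al., 2026) also propagates credit along a memory graph. Simsek (2026) proves convergence of a memory score under stationarity, and Behnam and Wang (2026) randomize retrieval to identify memory utility. Regret bounds have been given for a router with a fixed concave reward (Hao et al., 2026) and for a linear-bandit memory controller (Zhao et al., 2026). To our knowledge, no earlier guarantee compares against the store that another policy would have generated under an arbitrary LLM.

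### 2.2 Policy Evaluation and Extrapolation

Policy regret is due to Arora et al. (2012), who show that it is linear against adversaries with unbounded memory. Positive single-trajectory results typically assume a finite diameter (Jaksch et al., 2010) or mixing (Hu and Wager, 2023). Our action weights are importance ratios (Precup et al., 2000), restricted to a dependency neighborhood as in off-policy estimation on networks (Loomba and Eckles, 2026). Here the network to be evaluated does not exist yet.

Good and Toulmin (1956) extrapolated the number of unseen species, and Orlitsky et al. (2016) showed that a factor of order $\ln n$ is the limit. We use their Poisson smoothing unchanged in Lemma A.1. In their problem the samples do not depend on one another or on decisions. Our analysis also borrows the branching comparison for ancestries in random DAGs (Janson, 2024) and the extension argument of Combes (2015).

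## 3 Problem Formulation

Fix $K\ge2$. All spaces are standard Borel and all maps are measurable.

**Definition 1 (Exogenous-Context MDP with task keys).** Tasks are drawn independently from an unknown law $\rho$ on $\mathcal S$. A memory consists of a *key* in $\mathcal S$ and a *content*. On task $s$, the agent retrieves a set $A$ of at most $K$ stored memories. The frozen LLM is an arbitrary unknown probability kernel that maps $(s,A)$ to a reward $r\in[0,1]$ and a content $c$. The memory $(s,c)$ is then stored. The initial store $\mathcal M_0$ has $n\ge0$ memories with i.i.d. keys from $\rho$ and arbitrary contents. Future tasks are independent of $\mathcal M_0$.

A known function $\mathrm{sim}(s,y)$ compares tasks with keys. We assume that $\mathrm{sim}(s,Y)$ has a continuous distribution for every $s$ when $Y\sim\rho$. Ties then have probability zero, and we break them by age. The *candidates* for $s$ are the $K$ memories with the most similar keys, or all memories if there are fewer.

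**Definition 2 (Top-$K$ policy).** A top-$K$ policy is a fixed, possibly randomized, rule that reads the task and the ordered candidates, including their contents, and retrieves a subset of the candidates.

Examples are plain similarity retrieval, LLM rerankers, and any fixed mixture of similarity with a value computed from a memory's content.

**Definition 3 (Hubness).** The *rank* of $y$ for $s$ is $\mathrm{rk}_s(y)=\rho\{y':\mathrm{sim}(s,y')\ge\mathrm{sim}(s,y)\}$. Hubness is at most $H\geq 1$ if
$$\rho\{s:\mathrm{rk}_s(y)\le q\}\le Hq\qquad\text{for all }y\in\mathcal S,\ q\in(0,1].$$

The term comes from Radovanović et al. (2010). Cosine similarity under the uniform law on a sphere has $H=1$ in every dimension. For Euclidean distance, every density on $\mathbb R^d$ has $H\le5^d$ by Stone's lemma (Devroye et al., 1996, Lemmas 5.5 and 11.1).

**Values and learning objective.** Let $V_h^\pi(\mathcal M)$ be the expected total reward of $h$ steps of $\pi$ started from the store $\mathcal M$. A *learner* knows $\mathrm{sim}$, the horizon $T$, and a finite class $\Pi$ of top-$K$ policies. It observes all tasks, rewards and contents, and may retrieve any set of at most $K$ memories. It makes one retrieval per task and cannot choose or replay tasks. Its policy regret is
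$$\mathrm{Reg}_T=\mathbb E\max_{\pi\in\Pi}V_T^\pi(\mathcal M_0)-\mathbb E\sum_{t=1}^Tr_t .$$

## 4 Method

ProvCast treats a short pilot as a sparse sample of a much longer life. For $\varepsilon\in(0,1)$ and $T\ge n$, put
$$\ell=\ln n,\qquad w=\lceil(\ln\ell)^2\rceil,\qquad \nu=n\ell^{-\varepsilon/2},\qquad p=\nu/T,\qquad \Phi=\ell^{1-3\varepsilon/4}.$$

> **Algorithm 1: ProvCast**
>
> 1. Draw two independent Poisson processes of rate $p$ on a virtual time interval $(0,T]$. Call their points *active* and *probe* steps.
> 2. Visit the points in time order, assigning the next real task to each.
> 3. At an active step, find the $K$ candidates among $\mathcal M_0$ and the memories of earlier active steps. Retrieve a uniformly random subset of them.
> 4. At a probe step, retrieve nothing and record only the task.
> 5. For every $\pi\in\Pi$ and $h\le T$, output the forecast (2).

### 4.1 Provenance Cones

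Join each active step to those of its candidates that are active steps. Rejected candidates are included, because they affect what a policy selects. The *cone* $C_u$ consists of $u$ and all steps reachable from it. List the cone from latest to earliest as $v_1=u,v_2,\dots,v_m$, with tasks $s_j$ and virtual times $\tau_j$.

The cone is *admissible* if every member is within $w$ edges of $u$ and
$$\sum_{j=1}^m(1+\tau_j/n)\le\Phi .$$

Let $B_j$ be the set of tasks more similar to $s_j$ than the key of the $K$th candidate of $v_j$. Put $D_j=B_j\setminus\bigcup_{i<j}B_i$, and let $Y_j$ be the number of probe tasks in $D_j$. In the longer life, the cone would survive only if no additional task arrived in $D_j$ before time $\tau_j$. The probes estimate the probability of this event.

### 4.2 Credit Weights

For $\beta\ge0$ and an integer $i\ge0$, define
$$g_\beta(i)=\begin{cases}(1-\beta)^i,&\beta\le2,\\ (1-\beta)^i\,\mathbb P(\mathrm{Poisson}(w)\ge i),&\beta>2,\end{cases}$$
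with $0^0=1$. Let $\pi(v_j)$ be the probability that $\pi$, shown the task and candidates of $v_j$, selects the subset that the pilot retrieved. With $\beta_j=(1-p)\tau_j/\nu$, set
$$W_u^\pi=\prod_{j=1}^m\frac{2^K\pi(v_j)\,g_{\beta_j}(Y_j)}{p},\tag{1}$$
$$\widehat V_h^\pi=\sum_{u\text{ active},\ \tau_u\le h}\mathbf 1\{C_u\text{ admissible}\}\,r_uW_u^\pi.\tag{2}$$

The factor $2^K\pi(v_j)$ corrects for the retrieval rule, $1/p$ for the sparseness of the pilot, and $g_{\beta_j}$ for competing memories that the pilot never wrote. Neither $\rho$ nor the LLM enters the computation.

## 5 Results

We address four questions. Proofs are in Appendices A and B.

### 5.1 RQ1: How far ahead can one pilot forecast?

**Theorem 1 (Forecasting).** Fix $K\ge2$, $\varepsilon\in(0,1)$ and $b\ge1$, and let $n\ge n_0(K,\varepsilon,b)$. Suppose that
$$n\le T\le n(\ln n)^{\frac{1-\varepsilon}{K-1}},\qquad |\Pi|\le e^{\sqrt n},\qquad \ln H\le\frac{\ln n}{(\ln\ln n)^3}.$$
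ProvCast uses $2n/(\ln n)^{\varepsilon/2}$ tasks in expectation. For every frozen LLM, with probability at least $1-(\ln n)^{-b}$ over $\mathcal M_0$ and the pilot,
$$\big|\widehat V_h^\pi-V_h^\pi(\mathcal M_0)\big|\le\frac{T}{(\ln n)^b}\qquad\text{for all }\pi\in\Pi\text{ and }1\le h\le T.$$

The pilot does not depend on $\Pi$. The size bound admits, for example, all settings of a scorer described by $\sqrt n$ bits.

### 5.2 RQ2: Do the forecasts give sublinear regret in one life?

**Theorem 2 (Policy regret).** For every frozen LLM, the following guarantees are attained by learners that know neither the LLM nor $\rho$.

(i) Under the hypotheses of Theorem 1,
$$\mathrm{Reg}_T\le\frac{2n}{(\ln n)^{\varepsilon/2}}+\frac{3T}{(\ln n)^b}.$$

(ii) Let the initial store be empty, $\varepsilon\in(0,1)$, $T\ge T_0(K,\varepsilon)$, and $\ln H\le\ln T/(2(\ln\ln T)^3)$. Then
$$\mathrm{Reg}_T\le\frac{7\,|\Pi|\,T}{(\ln T)^{(1-\varepsilon)/(K-1)}}.$$

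### 5.3 RQ3: Can any method look further?

**Theorem 3 (Lower bounds).** Fix $K\ge2$ and $\varepsilon>0$. Each statement below holds with $H=1$, for cosine similarity on a sphere whose dimension is sufficiently large in terms of $T$, even if $\rho$ is known. In (i) and (ii), $T=\lceil n(\ln n)^{(1+\varepsilon)/(K-1)}\rceil$ and $n\to\infty$.

(i) There are a top-$K$ policy and two LLMs such that its expected $T$-step value is $0$ under one and $(1-o(1))T$ under the other. For every learner, the laws of its first $n$ steps under the two LLMs are at total variation distance $o(1)$.

(ii) When tasks also carry independent bits that the similarity ignores, there are $T^2$ top-$K$ policies such that every learner has regret $(1-o(1))T$ for some LLM.

(iii) For an empty initial store and large $T$, there are two top-$K$ policies such that every learner, for some LLM, has
$$\mathrm{Reg}_T\ge\frac{T}{2000\,(\ln T)^{(1+\varepsilon)/(K-1)}}.$$

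Thus, for $T=n(\ln n)^a$ and classes of size $T^2$, the worst-case regret per step jumps from $o(1)$ to $1-o(1)$ as $a$ crosses $1/(K-1)$. Theorems 2(ii) and 3(iii) also determine the rate from an empty store. For fixed $H\ge1$ and at most $N$ policies, with $N\ge2$ fixed, the minimax regret is
$$T\big/(\ln T)^{\frac1{K-1}+o(1)}.$$

### 5.4 RQ4: When is the guarantee lost?

**Proposition 4 (Hubs).** Without a bound on hubness, two top-$K$ policies can force regret $\Omega(T)$ from an empty store.

With hubs, a single rare task can produce the memory that all later tasks retrieve, and no earlier observation need reveal how to handle it.

## 6 Conclusion

For stationary top-$K$ policies with task keys and bounded hubness, provenance lets an agent evaluate the delayed effects of retrieval under any frozen LLM. The worst-case reach is a factor $(\ln n)^{1/(K-1)}$ beyond the current store size, up to $o(1)$ in the exponent. Each additional retrieved memory shortens this reach by making ancestries grow faster.

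The results are asymptotic, and we claim no practical sample sizes. The comparators do not include rules that update stored Q-values online or that key memories by generated content, as MemQ itself does. We also leave open the critical case $a=1/(K-1)$, the exponent in fixed dimension, and the exponent when the retrieval budget is smaller than the candidate pool.

## A Theoretical Analysis of ProvCast

### A.1 Preliminaries

Through Section A.4, assume the hypotheses of Theorem 1 and take $n$ large. All asymptotic bounds are uniform over instances. Write $L=T/n$. Then $L^{K-1}\le\ell^{1-\varepsilon}$, $1/\ell\le p\le1$, and $e^{-w}$ is smaller than every fixed negative power of $\ell$.

We use two standard results.

- **Mecke equation** (Last and Penrose, 2017, Chapter 4). For a Poisson process $\eta$ with intensity $\Lambda$ and $f\ge0$, the expected sum of $f(x,\eta\setminus x)$ over ordered $i$-tuples $x$ of distinct points equals $\int\mathbb Ef(x,\eta)\,\Lambda^{\otimes i}(dx)$.
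- **Bounded differences** (McDiarmid, 1989). If changing any one of $T$ independent inputs changes $f$ by at most $c$, then $\mathbb P(|f-\mathbb Ef|>x)\le2\exp(-2x^2/(Tc^2))$.

**Lemma A.1** (Orlitsky et al., 2016). For $\beta,x\ge0$ and $Y\sim\mathrm{Poisson}(x)$,
$$|\mathbb Eg_\beta(Y)-e^{-\beta x}|\le e^{-w},\qquad \sup_i|g_\beta(i)|\le e^{w\beta}.$$

*Proof.* For $\beta\le2$, the expectation equals $e^{-\beta x}$ and $|g_\beta|\le1$.

For $\beta>2$, let $Z\sim\mathrm{Poisson}(w)$. Then $|g_\beta(i)|\le\mathbb E(\beta-1)^Z\le e^{w\beta}$. Put $\psi(y)=\sum_i(-y)^i\,\mathbb P(Z\ge i)/i!$, so that $\mathbb Eg_\beta(Y)=e^{-x}\psi((\beta-1)x)$. We have $\psi(0)=1$ and
$$\psi'(y)+\psi(y)=e^{-w}\sum_i\frac{(-wy)^i}{(i!)^2}=e^{-w}J_0(2\sqrt{wy}).$$
The Bessel function satisfies $|J_0|\le1$ on the real line. Integrating $(e^y\psi)'$ gives $|\psi(y)-e^{-y}|\le e^{-w}$ for $y\ge0$. ∎

An admissible cone has $m\le\Phi$ and $\sum_j\beta_j\le n\Phi/\nu=\ell^{1-\varepsilon/4}$. Hence its weight satisfies
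$$|W_u^\pi|\le\overline W:=(2^K\ell)^\Phi\exp(w\ell^{1-\varepsilon/4})=n^{o(1)}.\tag{3}$$

### A.2 The Law of a Cone

Fix $\mathcal M_0$. For $z\in(0,1]$, let $\eta_z$ be a Poisson process on $(0,T]\times\mathcal S$ with intensity $z\,d\tau\otimes\rho$. Each point takes its candidates from $\mathcal M_0$ and the earlier points. The active steps form $\eta_p$, and $\eta_1$ represents the life to be forecast.

Add a root point and explore its cone. At step $j$, take the latest discovered point $v_j$ that has not been processed, and reveal its candidates. Let $F_j$ be the set of newly discovered points, so $|F_j|\le K$. Since edges point back in time, this visits the cone in the order of Section 4.1.

**Lemma A.2.** Given the first $j-1$ steps, $F_j$ has law
$$z^{|F|}e^{-z\tau_j\rho(D_j)}\,\Gamma_j(dF),\tag{4}$$
where the measure $\Gamma_j$ depends on those steps but not on $z$. Given the tasks in $F_j$, their times are independent and uniform on $(0,\tau_j)$. This also holds for an empty initial store, with $B_j=\mathcal S$ when there are fewer than $K$ candidates.

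*Proof.* We show by induction that, before step $j$, the undiscovered points earlier than $\tau_j$ form a Poisson process of intensity $z\,d\tau\otimes\rho$ on
$$E_j=(0,\tau_j)\times\Big(\mathcal S\setminus\bigcup_{i<j}B_i\Big).$$
This is immediate for $j=1$.

Call a finite set $F\subset E_j$ *consistent* if all its points are candidates of $v_j$ when the undiscovered points are replaced by $F$. Such an $F$ determines $B_j$ and $D_j$. It equals $F_j$ exactly when its points are present and no other undiscovered point lies in $(0,\tau_j)\times D_j$.

The Mecke equation now gives (4), with $\Gamma_j$ equal to $\sum_{i\le K}(d\tau\otimes\rho)^{\otimes i}/i!$ restricted to consistent sets. It also shows that the remaining points are Poisson off $(0,\tau_j)\times D_j$. Since $\tau_{j+1}<\tau_j$, the induction continues. Finally, consistency and $D_j$ depend only on the tasks in $F$, which gives the statement about times. ∎

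Let $\Gamma$ be the product of the root measure $d\tau\otimes\rho$ on $(0,h]\times\mathcal S$ and the successive measures $\Gamma_j$, taken over completed explorations. Another application of the Mecke equation gives, for bounded $f$,
$$\mathbb E\sum_{u\in\eta_z,\ \tau_u\le h}f(C_u)=\int f(C)\,z^m\prod_{j=1}^me^{-z\tau_j\rho(D_j)}\,\Gamma(dC).\tag{5}$$

**Lemma A.3.** Let $I(\mathcal M_0)$ be the expected number of points of $\eta_1$ with inadmissible cones, given $\mathcal M_0$. Then $\mathbb EI(\mathcal M_0)\le T\ell e^{-w}$.

*Proof.* Admissibility depends only on keys, tasks and times. Realize all of them in one rate-one Poisson process on $(0,\infty)$ with i.i.d. tasks. Its first $n$ points supply the initial keys. If $\sigma$ is the time of the $n$th point, the points in $(\sigma,\sigma+T]$ supply $\eta_1$.

The event $\sigma\notin[n/2,2n]$ contributes $Te^{-\Omega(n)}$. Otherwise, each root has time at most $3T$, and its cone lies among its ancestors of time at least $n/2$. By the Mecke equation, it suffices to examine those ancestors for a root inserted at a fixed time $x\in[n/2,3T]$.

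By Lemma A.2 with no initial store, the discovery tree embeds in a full $K$-ary tree in which each child's time is its parent's time multiplied by an independent uniform variable. To obtain the embedding, draw $K$ uniforms at each step and use the first $|F_j|$ of them. In the variable $y=\ln(x/\text{time})$, each of the root's $K$ branches is a process in which individuals split into $K$ at rate one.

After $i$ splits, a branch splits at rate $1+(K-1)i\le(K-1)(i+1)$. So one plus its number of splits by time $y$ is dominated by a Yule process of rate $K-1$, whose size is geometric with mean $e^{(K-1)y}$. Except with probability $Ke^{-w}$, the tree therefore has at most $2Kw\,e^{(K-1)y}$ nodes by time $y$.

Apply this at the original times $2^in/2\le x$, for $i\ge0$. A cone member with time in $[2^in/2,2^in)$ contributes at most $2^{i+1}$ to $\sum_j(1+\tau_j/n)$. Except with probability $K(1+\log_26L)e^{-w}$, that sum is at most
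$$\sum_{i\le\log_26L}2^{i+1}\cdot2Kw\,(6L/2^i)^{K-1}\le4Kw(6L)^{K-1}(1+\log_26L)\le\Phi .$$

The expected number of tree nodes at depth $w$ with time at least $n/2$ is at most $(K\ln6L)^w/w!\le e^{-w}$. If there are none, every cone member is within $w$ edges of the root. Integrating the failure probabilities over $x\le3T$ proves the lemma. ∎

### A.3 Bias and Concentration

**Lemma A.4.** For every top-$K$ policy $\pi$ and every $h\le T$,
$$\big|\mathbb E[\widehat V_h^\pi\mid\mathcal M_0]-V_h^\pi(\mathcal M_0)\big|\le\sqrt T+I(\mathcal M_0)+2T\ell^{K+1}e^{-w}.$$

*Proof.* Given the tasks and times of a cone $C$, run $\pi$ on its members in chronological order. All their candidates lie in $C$ or $\mathcal M_0$. The expected reward at the root is therefore a function $R^\pi(C)\in[0,1]$ that does not depend on points outside $C$.

Write $x_j=e^{-\tau_j\rho(D_j)}$ and $y_j=e^{-p\tau_j\rho(D_j)}$. By (5), the expected reward of $\pi$ on $\eta_1$ up to time $h$ is
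$$\widetilde V=\int R^\pi(C)\prod_jx_j\,\Gamma(dC).$$
This run has an independent $\mathrm{Poisson}(h)$ number of steps, so $|\widetilde V-V_h^\pi(\mathcal M_0)|\le\sqrt h$. Restricting the integral to admissible cones changes it by at most $I(\mathcal M_0)$.

Now condition on the tasks and times of the active steps. The product $\prod_j2^K\pi(v_j)$ is the likelihood ratio between $\pi$ and the pilot for all selections and LLM outputs in the cone. Hence $r_u\prod_j2^K\pi(v_j)$ has conditional mean $R^\pi(C_u)$. The sets $D_j$ are disjoint, so the $Y_j$ are independent $\mathrm{Poisson}(\nu\rho(D_j))$ variables, independent also of those selections and outputs. Equation (5) with $z=p$ yields
$$\mathbb E[\widehat V_h^\pi\mid\mathcal M_0]=\int_{\text{admissible}}R^\pi(C)\prod_j\big(y_j\,\mathbb Eg_{\beta_j}(Y_j)\big)\,\Gamma(dC).$$

Since $\beta_j\nu=(1-p)\tau_j$, Lemma A.1 shows that the $j$th factor is $x_j+e_j$ with $|e_j|\le e^{-w}y_j$. By (4) with $z=1$, the kernel $x_j\Gamma_j$ has mass one. By (4) with $z=p$, the kernel $y_j\Gamma_j$ has mass at most $p^{-K}$.

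Expand $\prod_j(x_j+e_j)-\prod_jx_j$ according to the nonempty set $J\subseteq\{1,\dots,\lfloor\Phi\rfloor\}$ of steps that use $e_j$. Integrating successively from the last step to the first bounds the contribution of $J$ by $T(e^{-w}p^{-K})^{|J|}$. The total is at most
$$T\big[(1+e^{-w}\ell^K)^{\Phi}-1\big]\le2T\ell^{K+1}e^{-w}.\qquad∎$$

**Lemma A.5.** With probability at least $1-2/n$,
$$\big|\widehat V_h^\pi-\mathbb E[\widehat V_h^\pi\mid\mathcal M_0]\big|\le2n^{4/5}\qquad\text{for all }\pi\in\Pi,\ h\le T.$$

*Proof.* Divide virtual time into $T$ unit slots. A slot records its pilot points, with their types, times, tasks, random subsets and independent LLM seeds. Given $\mathcal M_0$, the slots are independent and determine the forecasts.

Put $q=\ell^2/n$ and $\Delta=10H\ell^2$. For distinct pilot points, draw an arrow $v\to v'$ if $\mathrm{rk}_{s_v}(s_{v'})\le q$. Let $\mathcal G$ be the set of configurations in which:

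- every slot has at most $\ell$ points;
- every pilot task has at least $K$ initial keys of rank at most $q$;
- every point receives at most $\Delta$ arrows.

The number of points in a slot is Poisson with mean at most $2$. For a given task, the number of qualifying initial keys is $\mathrm{Binomial}(n,q)$. By hubness, the number of arrows into an inserted point is Poisson with mean at most $2\nu Hq\le2H\ell^2$. Tail bounds and the Mecke equation give $\mathbb P(\mathcal G^c)\le n^{-3}$. Thus $\mathbb P(\mathcal G^c\mid\mathcal M_0)\le n^{-2}$ outside an event of probability $1/n$. Fix such an $\mathcal M_0$.

On $\mathcal G$, an active step has an arrow to each of its active candidates and to each probe in its region $B_j$. Take two configurations in $\mathcal G$ that differ in $i$ slots, and call the points of those slots *changed*. Suppose that, in both configurations, no changed point is within $w+1$ arrows of $u$. We claim that the term of $u$ in (2) is the same in both.

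Indeed, induct on the distance from $u$ along candidate edges. A step at distance at most $w$ has only unchanged candidates in either configuration. In both, these are its $K$ nearest among $\mathcal M_0$ and the unchanged earlier active steps, so the two lists agree. The probes in its region are also unchanged. Hence admissibility agrees, and an admissible cone has the same contents, reward and weight in both configurations.

At most $4i\ell\Delta^{w+1}$ terms remain. By (3), the two forecasts differ by at most $ci$, where
$$c=8\ell\Delta^{w+1}\overline W=n^{o(1)}.$$
The last equality uses $(w+1)\ln H=O(\ell/\ln\ell)$.

Fix $\pi$ and $h$. With $d_{\rm H}$ counting the slots that differ, define
$$f(X)=\inf_{X'\in\mathcal G}\big\{\widehat V_h^\pi(X')+c\,d_{\rm H}(X,X')\big\}.$$
This function is universally measurable, agrees with the forecast on $\mathcal G$, and has differences bounded by $c$. Both $f$ and the forecast have $L^2$ norm at most $n^{1+o(1)}$. By Cauchy–Schwarz, their conditional means differ by at most $n^{o(1)}$. The bounded differences inequality gives
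$$\mathbb P\big(|f-\mathbb E[f\mid\mathcal M_0]|>n^{4/5}\,\big|\,\mathcal M_0\big)\le\exp(-n^{3/5-o(1)}).$$
A union bound over the at most $Te^{\sqrt n}$ pairs $(\pi,h)$, together with the bound on $\mathcal G^c$, completes the proof. ∎

### A.4 Proof of Theorem 1

The pilot has $\mathrm{Poisson}(2\nu)$ steps. By Lemma A.3 and Markov's inequality, $I(\mathcal M_0)\le Te^{-w/2}$ except with probability $\ell e^{-w/2}$. Lemmas A.4 and A.5 then bound every error by
$$\sqrt T+Te^{-w/2}+2T\ell^{K+1}e^{-w}+2n^{4/5}\le T\ell^{-b}.$$
The failure probability is at most $\ell e^{-w/2}+2/n\le\ell^{-b}$. ∎

### A.5 Proof of Theorem 2

(i) Run the pilot and choose $\hat\pi$ maximizing $\widehat V_T^\pi$. Then run $\hat\pi$ from $\mathcal M_0$, ignoring all pilot memories. If the pilot takes $Z$ steps, the remaining expected reward is at least $V_T^{\hat\pi}(\mathcal M_0)-Z$. This also holds when $Z>T$, since the bound is then negative. The pilot costs at most $2\nu$ in expectation, the forecast errors cost at most $2T\ell^{-b}$, and the failure event costs at most $T\ell^{-b}$.

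(ii) Let $N=|\Pi|$ and $n=\lceil T/(\ln T)^{(1-\varepsilon)/(K-1)}\rceil$. For each $\pi$ in turn, run $\pi$ for $n$ steps while ignoring all earlier memories. Call the resulting sub-store $\mathcal M^\pi$, and run a pilot from it. For large $T$, Theorem 1 applies to the single policy $\pi$ with parameters $\varepsilon/2$ and $b=1$. Each pilot has mean length at most $n$, and $T/\ln n\le n$.

Finally, continue the policy with the largest forecast on its own sub-store. Exploration costs at most $2Nn$, forecast errors at most $2n$, and failures at most $Nn$. Moreover,
$$\mathbb E\max_\pi V_T^\pi(\mathcal M^\pi)\ge\max_\pi\big(V_{T+n}^\pi(\varnothing)-V_n^\pi(\varnothing)\big)\ge\max_\pi V_T^\pi(\varnothing)-n.$$
The regret is at most $(3N+3)n\le6Nn$, which implies the claim. ∎

## B Lower Bounds

### B.1 Preliminaries

Number memories in order of creation, with the initial ones first, and identify each step with its memory. Set $t=2n$ for Theorem 3(i) and (ii), and $t=\lceil T/(\ln T)^{(1+\varepsilon)/(K-1)}\rceil$ for (iii). In each case $T/t$ has order $(\ln T)^{(1+\varepsilon)/(K-1)}$. Choose $\delta\in(0,1/2)$ and $\kappa<K-1-\delta$ with $\kappa(1+\varepsilon)>K-1$. Put
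$$\theta=\frac1{8t},\qquad m=\Big\lceil\frac3\delta\ln T\Big\rceil .$$

Let $\rho$ be uniform on the unit sphere in $\mathbb R^d$, with cosine similarity. Ranks are then symmetric and $H=1$. Our constructions depend on a new task's ranks only through their order and their comparisons with $\theta$ and $1/T$.

For fixed $n$ and $T$, let $d\to\infty$. Earlier tasks are nearly orthonormal with probability tending to one. Given such a past, the new task's inner products with them, multiplied by $\sqrt d$, converge in law to independent standard normals. For large $d$, we can therefore couple the finite patterns of orders and comparisons, step by step, with those of independent uniform ranks, with total failure probability at most $T^{-2}$. This changes expected total rewards by $o(1)$. From now on, we treat each new row of ranks as i.i.d. uniform and independent of the past.

Call two memories *close* if their rank is at most $\theta$. The *close ancestry* of a step consists of itself and everything reachable from it through retrievals of close memories. An LLM can maintain this set in the contents it writes. Initial memories record only their own keys.

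**Lemma B.1.**

(a) With probability $1-o(1)$, whatever is retrieved, each of the first $t$ memories has a close ancestry of fewer than $m$ members.

(b) Suppose every step of index above $t$ retrieves all $K$ candidates, except that it may omit the last one when an independent event of probability $\delta$ occurs. Uniformly for $T/\ln\ln T\le u\le n+T$, with probability $1-o(1)$ the close ancestry of $u$ has at least $m$ members of index above $t$.

*Proof.* (a) The close pairs form the subcritical random graph $G(t,\theta)$ of Erdős and Rényi (1960). Its expected number of trees on $m$ vertices is
$$\binom tm m^{m-2}\theta^{m-1}\le8t(e/8)^m=o(1).$$

(b) We may assume that the last candidate is omitted whenever this is allowed. Put $t_0=\lceil8t(\ln\ln T)^2\rceil$. Build a random tree whose root has *position* and *index* $u$. Each node has $K$ children with probability $1-\delta$, and $K-1$ otherwise. For each child draw an independent uniform $U$. If the parent has position $x$ and index $i$, give the child position $Ux$ and index $\lceil U(i-1)\rceil$.

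In the variable $y=\ln(u/\text{position})$, this is a continuous-time branching process with bounded offspring, growth rate $K-1-\delta$, and no extinction. Its population divided by $e^{(K-1-\delta)y}$ converges almost surely to a positive limit (Athreya and Ney, 1972, Chapter III). Hence, with probability $1-o(1)$, at least $(u/2t_0)^\kappa\ge m$ nodes have position at least $2t_0$.

Expand the $m$ nodes of largest position in decreasing order. They form a subtree containing the root. An index is at least the position minus the depth, so their indices exceed $t_0$. Some index is repeated among the at most $Km$ draws with probability $O(m^2/t_0)$. Until that happens, we can couple the children of each node with its retrieved memories, because its row of ranks is fresh and the smallest entries occupy uniformly random distinct places.

The $K$th smallest rank in such a row exceeds $\theta$ with probability at most $\mathbb P(\mathrm{Binomial}(t_0,\theta)<K)=o(1/m)$. Thus all edges of the subtree are close with probability $1-o(1)$. ∎

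### B.2 Proof of Theorem 3

**Part (i).** Take the policy that retrieves all candidates. Both LLMs write the close ancestry as content. The first always pays zero. The second pays one exactly when the close ancestry has at least $m$ members. Lemma B.1(b) gives value $(1-o(1))T$ under the second. By Lemma B.1(a), the two LLMs produce identical observations during any learner's first $n$ steps, with probability $1-o(1)$.

**Part (ii).** Attach $T^2$ independent bits to each task, each equal to one with probability $1-\delta$. Policy $\pi_c$ retrieves all $K$ candidates if bit $c$ is one, and the first $K-1$ otherwise. Call a step *$c$-consistent* if the number of memories it retrieves follows this rule.

Contents record the tasks and retrieval sizes of all non-initial ancestors through retrieval edges, including the step itself. They do not depend on $c$. LLM $c$ pays one if there are at least $m$ such ancestors and all are $c$-consistent, and zero otherwise. By Lemma B.1(b), $\pi_c$ earns $(1-o(1))T$ under LLM $c$.

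Fix $m$ of the $T$ steps and a size in $\{K-1,K\}$ for each. Independently for each $c$, they are all $c$-consistent with probability at most $(1-\delta)^m\le T^{-3}$. The probability that this holds for at least $2m$ values of $c$ is at most $T^{-2m}$. There are at most $(2T)^m$ choices of steps and sizes. So, with probability $1-o(1)$, every choice is consistent with fewer than $2m$ values of $c$.

Run the learner with all rewards set to zero. On the event just described, at most $2mT$ of the $T^2$ LLMs would ever have paid it. For a uniformly random $c$, the run under LLM $c$ therefore coincides with this run with probability $1-o(1)$. The learner's expected reward is $o(T)$.

**Part (iii).** Besides its close ancestry, each memory records a color, determined as follows.

- Retrieving nothing produces *blank*.
- Retrieving only blanks produces $+$ if there is one of them, and $-$ if there are several.
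- Otherwise, the result is $+$ or $-$ if all non-blank parents have that color, and *void* in all other cases.

Policy $\pi_+$ always retrieves all candidates. Policy $\pi_-$ does the same, except that it retrieves nothing when there is exactly one candidate. Under $\pi_\sigma$, at most two memories are blank and all others have color $\sigma$.

Choose $\sigma\in\{+,-\}$ uniformly, and let $\eta=t/(560T)$. The reward is the sum of two parts.

- A *base* reward of $1/2$ is paid if two retrieved memories have rank at most $1/T$ and share a color in $\{+,-\}$.
- A *bonus* of $\eta$ is paid if the new memory has color $\sigma$ and its close ancestry has at least $m$ members.

Let $G$ be the expected number of steps at which at least two earlier tasks have rank at most $1/T$. In expectation, $\pi_\sigma$ collects at least $G-2$ base rewards, since each blank has such a rank with probability $1/T$ per step. By Lemma B.1(b), it collects $(1-o(1))T$ bonuses.

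Now consider any learner. After $u_0=\lfloor0.9T\rfloor$ steps, let $X$ be the number of memories outside the larger of the classes $+$ and $-$. This count cannot decrease later. At a step $u>u_0$, at least $X(u-2)/4\ge XT/5$ pairs of stored memories fail to share a color in $\{+,-\}$. Each pair is exactly the set of memories of rank at most $1/T$ with probability
$$T^{-2}(1-1/T)^{u-3}\ge T^{-2}/e.$$
These events are disjoint. Each is counted in $G$ and makes the base reward unattainable. Summing over the last $T-u_0\ge0.1T$ steps, the learner collects at most $G-\mathbb EX/140$ base rewards in expectation.

Let $\hat\sigma$ be the more frequent of $+$ and $-$ among the first $t$ memories, with ties going to $+$. By Lemma B.1(a), with probability $1-o(1)$ these steps coincide with a run that has no bonuses, and that run is independent of $\sigma$. Hence $\mathbb P(\hat\sigma=\sigma)\le1/2+o(1)$.

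Suppose that $\hat\sigma\ne\sigma$ and $X<t/2$. At least $t/2$ of the first $t$ memories do not have color $\sigma$, so $\sigma$ is not the larger class at time $u_0$. Fewer than $t/2$ memories then have color $\sigma$ at that time, and the learner collects at most $t/2+T-u_0$ bonuses. By Markov's inequality, its expected number of bonuses overall is at most
$$(0.6+o(1))T+2T\,\mathbb EX/t .$$

Averaged over $\sigma$, the regret is therefore at least
$$\frac{\mathbb EX}{280}-1+\eta\Big((0.4-o(1))T-\frac{2T\,\mathbb EX}{t}\Big)=\frac{(0.4-o(1))\,t}{560}-1 .$$
This exceeds $t/2000$ for large $T$. ∎

### B.3 Proof of Proposition 4

Let $\rho$ be uniform on $[0,1]$ and $\mathrm{sim}(s,y)=s+y$, so that every task prefers the largest keys. Call a task *rare* if it exceeds $1-1/T$. Policy $\pi_+$ retrieves the first candidate. Policy $\pi_-$ does the same, except that it retrieves nothing on rare tasks.

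Choose $\sigma\in\{+,-\}$ uniformly. A rare task produces a *golden* memory if $\sigma=+$ and the retrieved set is nonempty, or if $\sigma=-$ and it is empty. No other memory is golden. The reward is one if a golden memory is retrieved, and zero otherwise.

Let $Z_u$ count the rare tasks before step $u$. Policy $\pi_\sigma$ earns at least $\sum_{u\le T}\mathbb P(Z_u\ge1)-2$. A learner observes nothing that depends on $\sigma$ before it acts on the first rare task, so that task produces a golden memory with probability $1/2$. Its regret, averaged over $\sigma$, is at least
$$\frac12\sum_{u\le T}\mathbb P(Z_u=1)-2=\Big(\frac12-\frac1e-o(1)\Big)T.\qquad∎$$
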